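# Verifying Definable Diffusion Auctions on Networks of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, buyers decide both what to bid and whom to invite. A mechanism should give them the right incentives on every social network, whereas model checking examines one network at a time.

We give decision procedures that cover networks of all sizes and all bids. They apply to *definable* mechanisms for unit-demand buyers. For a fixed $k$, such a mechanism looks at the $k$ best bidders that remain when at most $k$ buyers are absent, and at the buyers whose absence matters. It processes them in monadic second-order logic, compares the leading bids only by order, and charges linear combinations of them. Examples are the network VCG auction and the information diffusion mechanism. On symmetric networks, we decide ex-post incentive compatibility, individual rationality, and linear revenue and welfare bounds. For one-seller mechanisms run on the dominator tree, we decide dominant-strategy incentive compatibility and Sybil-proofness on all directed networks. In both settings, the correct payment coefficients form a computable polyhedron. The problems have non-elementary complexity, and three natural relaxations are undecidable.

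## 1 Introduction

A diffusion auction rewards buyers for bringing their friends, and hence their competitors, into the market (Li et al. 2017). Its central requirement is that no buyer, on any network, gains by misreporting her value or withholding invitations. Proofs of this requirement are delicate. The multi-unit mechanisms of Zhao et al. (2018) and Kawasaki et al. (2020) were both published as incentive compatible, and both were later refuted (Takanashi et al. 2019; see Guo et al. 2025).

Galimullin, Mittelmann, and Perrussel (2026) began the formal verification of diffusion auctions. Their algorithms check properties of sellers' strategies on a given finite network with given valuations, and they leave buyers' strategies and multiple items to future work. A check of this kind cannot certify a mechanism, since there are infinitely many networks and bid profiles.

We ask whether the mechanism itself can be verified automatically. There are three obstacles. Networks are arbitrary graphs, on which even first-order validity is undecidable. Bids order the agents, and a path with an arbitrary order on it already encodes a grid. Finally, revenue is a sum of unboundedly many payments.

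Our main observation is that the bids used by VCG-like mechanisms are not placed arbitrarily. Call a buyer a *contender* if she is among the $k$ best bidders once some set of at most $k$ buyers stays away. There can be arbitrarily many contenders. However, at every price, boundedly many agents separate the contenders below that price from all bidders above it. This lets us compress the network and the order of the bids together into a structure of bounded treewidth.

**Contribution.** We introduce a logic $\mathcal{ML}^k$ for writing mechanisms and prove the following.

1. Validity of linear specifications over all symmetric networks is decidable (Theorem 1). These include ex-post incentive compatibility, individual rationality and absence of deficit, for any fixed numbers of sellers and units.
2. For one-seller mechanisms run on the dominator tree, dominant-strategy incentive compatibility is decidable over all directed networks. So is Sybil-proofness, with no bound on the number of fake identities (Theorem 3).
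3. In both settings, the coefficients of a given payment template can be synthesised by linear programming (Corollary 1).
4. Incentive compatibility becomes undecidable if mechanisms run directly on directed networks, compare the bids of non-contenders, or test whether one bid is twice another (Theorem 4).

To our knowledge, these are the first decision procedures for the correctness of a class of diffusion auctions on networks of unbounded size.

## 2 Definable Diffusion Auctions

Fix a *depth* $k\geq1$ and a set of $d$ names, divided into at least one seller name and possibly some buyer names. Distinct names denote distinct agents, and we identify a name with its agent.

**Definition 1.** A *network* is a tuple $M=(Agt,F,V,\prec)$, where

- $Agt$ is a finite set containing the named agents, and every agent without a seller name is a *buyer*;
- $F$ is an irreflexive set of arcs (invitations), none of which enters a seller;
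- $V:Agt\to\mathbb Q_{\geq0}$ gives the bids, where a seller's bid may serve as a reserve price;
- $\prec$ is a linear *ranking* of the agents, such that $a\prec b$ implies $V(a)\leq V(b)$.

The network is *symmetric* if $F$ is symmetric on the unnamed agents.

**Definition 2.** For a seller $\sigma$ and a set $X$ of buyers, the *market* $R_\sigma(X)$ is the set of buyers reachable from $\sigma$ by a path avoiding $X$. The set $top_\sigma(X)$ consists of its $k$ highest-ranked members, or of all its members if there are fewer. We call $X$ *small* if it contains at most $k$ unnamed agents.

- An agent is a *contender* if she is named, or belongs to $top_\sigma(X)$ for some $\sigma$ and small $X$.
- A buyer $a$ is *pivotal* if $top_\sigma(X)\neq top_\sigma(X\setminus\{a\})$ for some $\sigma$ and small $X$.

The *core* consists of the contenders and the pivotal buyers.

Removing non-pivotal members one at a time shows that, for small $X$,

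$$top_\sigma(X)=top_\sigma(X\cap Core).\tag{1}$$

**Definition 3.** The *market logic* $\mathcal{ML}^k$ is monadic second-order logic (MSO) with the grammar

$$\varphi:= x=y\mid x\in X\mid F(x,y)\mid x\leadsto y\mid Con(x)\mid x\prec y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists x\,\varphi\mid\exists X\,\varphi .$$

Names may be used as constants, and quantifiers range over the elements and subsets of the core. The atom $Con(x)$ says that $x$ is a contender. The atom $x\prec y$ says that both are contenders and $y$ ranks higher. The atom $x\leadsto y$ says that $x\neq y$ and some path from $x$ to $y$ has no inner vertex in the core.

For a formula $\varphi(x,y)$ and a core agent $a$, put

$$val_\varphi(a)=\max\{V(b)\mid b\text{ is a contender and }M\models\varphi(a,b)\},\qquad tot_\varphi=\sum_{a\in Core}val_\varphi(a),$$

where $\max\emptyset=0$. We call $tot_\varphi$ a *total*.

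The logic expresses "$y\in R_\sigma(X)$" as reachability along $\leadsto$. For small $X$ it also expresses "$y\in top_\sigma(X)$", since this set consists of the $k$ best contenders in the market.

**Definition 4.** A *definable mechanism* consists of formulas $\heartsuit(x),\varphi_1(x,y),\dots,\varphi_m(x,y)$ and rational coefficients $z_1,\dots,z_m$. It is run on networks in which only sellers are named. A buyer $a$ in the core receives a unit iff $\heartsuit(a)$ holds, and pays

$$Pay(a)=\sum_l z_l\,val_{\varphi_l}(a).$$

Other buyers receive and pay nothing. A buyer's utility is her true value if she receives a unit, minus her payment.

**Example 1.** The information diffusion mechanism (IDM) of Li et al. (2017) has one seller and depth 1. Let $crit(x)$ say that $x$ is a buyer and the highest bidder of $R_\sigma(\emptyset)$ is not in $R_\sigma(\{x\})$. Order the critical buyers by letting $x<x'$ iff $x\neq x'$ and $x'\notin R_\sigma(\{x\})$, and let $next$ be the successor relation. Put

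$$\begin{aligned}
keep(x)&:=crit(x)\wedge\forall x'\,(next(x,x')\to x\in top_\sigma(\{x'\})),\\
hold(x)&:=crit(x)\wedge\neg\exists x'\,(x'<x\wedge keep(x')),\\
\varphi_1(x,y)&:=hold(x)\wedge y\in top_\sigma(\{x\}),\\
\varphi_2(x,y)&:=hold(x)\wedge\neg keep(x)\wedge\exists x'\,(next(x,x')\wedge y\in top_\sigma(\{x'\})).
\end{aligned}$$

With ties broken by the ranking, IDM is given by $\heartsuit=hold\wedge keep$ and $Pay=val_{\varphi_1}-val_{\varphi_2}$. Its core is unbounded: on a path with increasing bids, every buyer is a contender.

**Example 2.** The network VCG auction for $k$ units has depth $k$. Its winners are $top_\sigma(\emptyset)$. Buyer $a$ pays the sum of the bids in $top_\sigma(\{a\})$ minus the sum of the bids in $top_\sigma(\emptyset)\setminus\{a\}$. This is zero outside the core. At depth 2 and above, one can also define rewards for buyers who are critical only jointly.

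To compare a truthful run with a deviation, we evaluate a mechanism on subnetworks. For a set $Y$ of named buyers, let $M-Y$ be obtained by deleting $Y$ and forgetting the remaining buyer names.

**Proposition 1.** *The core of $M-Y$ is contained in that of $M$. It is defined there, together with its atomic relations, by computable formulas that do not depend on $M$.*

*Proof.* For $|X|\leq k$, the set $top_\sigma(X)$ of $M-Y$ equals the set $top_\sigma(X\cup Y)$ of $M$, and $X\cup Y$ is small. So contenders and pivotal buyers of $M-Y$ have the same status in $M$. By (1), the witnessing sets $X$ can be chosen in the core of $M$, which makes both notions definable. The new relation $\leadsto$ is given by $\leadsto$-paths whose inner vertices avoid $Y$ and the new core. The relations $F$ and $\prec$ are restrictions. ∎

## 3 Strategic Properties on All Symmetric Networks

The *link type* of an unnamed buyer records her arcs to and from each named agent. There are at most $4^d$ link types.

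**Definition 5.** A *specification* consists of a set $\Lambda$ of link types, a sentence $\theta$, and an inequality $\sum_{l=1}^m z_l\,tot_{\varphi_l}\geq0$. It is *valid* if the inequality holds in every symmetric network that satisfies $\theta$ and has all its link types in $\Lambda$.

**Revenue and welfare.** Revenue, welfare and the sum of the $k$ best bids are linear combinations of totals. So are the bid and, by Proposition 1, the utility of a named buyer. Hence absence of deficit, individual rationality, welfare ratios and revenue comparisons between mechanisms are specifications.

**Incentive compatibility.** Use two names: $\alpha$ for a truthful buyer and $\alpha'$ for her deviating copy. Let $\Lambda$ require

$$F(x,\alpha)\leftrightarrow F(\alpha,x),\qquad F(x,\alpha')\leftrightarrow F(x,\alpha),\qquad F(\alpha',x)\to F(\alpha,x).$$

Let $\theta$ say that each seller invites both copies or neither. Then $M-\{\alpha'\}$ is an arbitrary truthful profile, and $M-\{\alpha\}$ is an arbitrary deviation in bid and invitations. Ex-post incentive compatibility is the inequality

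$$V(\alpha)\,[\heartsuit(\alpha)]-Pay(\alpha)\ \geq\ V(\alpha)\,[\heartsuit(\alpha')]-Pay(\alpha'),$$

where brackets denote truth values, and the mechanism runs on the first network on the left and on the second on the right. By Proposition 1, this is a specification.

**Theorem 1.** *Given $k,\Lambda,\theta,\varphi_1,\dots,\varphi_m$, one can compute a finite set $E\subseteq\mathbb N^m$ such that, for every $z\in\mathbb Q^m$, the specification with coefficients $z$ is valid on symmetric networks iff $z\cdot e\geq0$ for all $e\in E$. For an invalid specification, one can compute a counterexample with pairwise distinct bids.*

The last clause shows that the verdict does not depend on how the ranking breaks ties.

### Networks of Bounded Width

The *width* of a network is the treewidth of its underlying undirected graph after we add an edge between every two contenders that are consecutive in the ranking of contenders.

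**Theorem 2.** *There is a computable function $f$ with the following property. For every symmetric network $M$, there is a symmetric network $M'$ of width at most $f(k,d)$ with the same core, the same atomic relations on it, the same bids of contenders, and the same set of link types.*

We use two known results. The graph $torso(G,C)$ has vertex set $C$, and joins two vertices if some path between them in $G$ has no inner vertex in $C$.

**Important separators** (Marx 2006; Chitnis, Hajiaghayi, and Marx 2013, Definition 4.1 and Lemma 4.2). For vertices $s,t$ of a digraph and $h\geq0$, there is a family of at most $4^h$ vertex sets of size at most $h$, each separating $s$ from $t$, with the following property. Any vertex reachable from $s$ after deleting some $s$–$t$ separator of size at most $h$ is also reachable after deleting some member of the family.

**Treewidth reduction** (Marx, O'Sullivan, and Razgon 2013, Lemmas 2.8 and 2.11). There is a computable $g$ such that, for every undirected graph $G$ and vertex sets $A,B$, some set $C$ with $tw(torso(G,C))<g(k)$ contains every inclusion-minimal set of at most $k$ vertices meeting all $A$–$B$ paths. (Apply their Lemma 2.11 to two new terminals adjacent to $A$ and to $B$.) Moreover, $tw(torso(G,C))+1$ is subadditive under unions of sets $C$.

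Put $p=d+d\,2^d\cdot2k\cdot4^{2k}$.

**Lemma 1.** *In any network, let $U$ be an upward-closed set of agents in the ranking. Some set $Z$ of at most $p$ agents, including all named ones, meets every directed path from a contender outside $U$ to an agent in $U$.*

*Proof.* For each seller $\sigma$ and set $Y$ of named buyers, form a digraph as follows. Delete $Y$, add a sink $t$, and add a path $u\to\hat u\to t$ through a new vertex $\hat u$ for every buyer $u\in U\setminus Y$. Take the family of important $\sigma$–$t$ separators for $h=2k$. Let $Z$ contain the named agents, and every $a$ such that $a$ or $\hat a$ occurs in one of these families. Then $|Z|\leq p$.

Suppose that a path $Q$ from a contender $w\notin U$ to some $u\in U$ avoids $Z$. Then $w$ is unnamed, so $w\in top_\sigma(X)$ for some $\sigma$ and small $X$. Let $Y$ be the named part of $X$. Every member of $U$ outranks $w$, so $|R_\sigma(X)\cap U|<k$. Therefore

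$$(X\setminus Y)\cup\{\hat v\mid v\in R_\sigma(X)\cap U\}$$

is a $\sigma$–$t$ separator of size below $2k$ that leaves $w$ reachable. Some separator $S$ in the family then also leaves $w$ reachable. But $Q$, followed by $\hat u$ and $t$, avoids both $Y$ and $S$. So $S$ does not separate $\sigma$ from $t$, a contradiction. ∎

The separators for different prices can be aligned by standard uncrossing.

**Lemma 2.** *Let $w_1,\dots,w_r$ be distinct vertices of an undirected graph $H$. Suppose that, for every $j<r$, some set of at most $c$ vertices meets all paths between $\{w_1,\dots,w_j\}$ and $\{w_{j+1},\dots,w_r\}$.*

1. *$H$ has a path decomposition $P_1,\dots,P_r$ with $w_j\in P_j$ and $|P_j\cap P_{j+1}|\leq c$.*
2. *For any such decomposition, if every $H[P_j]$ has treewidth at most $q$, then $H$ with all edges $w_jw_{j+1}$ added has treewidth at most $q+2c+2$.*

*Proof.* A *$j$-separation* is a pair $(A,B)$ covering the vertices, with no edge between $A\setminus B$ and $B\setminus A$, such that $w_1,\dots,w_j\in A$ and $w_{j+1},\dots,w_r\in B$. Its order is $|A\cap B|$. By assumption, the minimum order is at most $c$.

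Let $(A,B)$ be a minimum $(j-1)$-separation and $(A',B')$ a minimum $j$-separation. Then $(A\cap A',B\cup B')$ is a $(j-1)$-separation and $(A\cup A',B\cap B')$ is a $j$-separation. The sum of the orders is unchanged, so both are minimum. We can therefore choose minimum separations $(A_j,B_j)$ inductively, with $A_j$ increasing and $B_j$ decreasing. With $B_0=A_r=V(H)$, the bags $P_j=B_{j-1}\cap A_j$ prove part 1.

For part 2, put $P_0=P_{r+1}=\emptyset$ and

$$T_j=\{w_j\}\cup\big(P_j\cap(P_{j-1}\cup P_{j+1})\big).$$

Add $T_j$ and, if $j<r$, the vertex $w_{j+1}$ to every bag of a tree decomposition of $H[P_j]$. Then join consecutive decompositions by an edge. ∎

*Proof of Theorem 2.* Let $H$ be the undirected graph on the unnamed agents, and let $w_1\succ\dots\succ w_r$ be the unnamed contenders. By symmetry, every path of $H$ can be traversed in either direction. So Lemma 1 gives the hypothesis of Lemma 2 with $c=p$. Take the resulting $P_j$ and $T_j$. If $r=0$, take the single bag $P_1=V(H)$ and $T_1=\emptyset$.

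*Step 1: choosing the agents to keep.* For each $j$, consider all pairs $a,b$ of agents that are named or in $T_j$. Apply treewidth reduction in $H[P_j]$ to the out-neighbours of $a$ and the in-neighbours of $b$ in $P_j$. Let $C_j$ be the union of the resulting sets and $T_j$. Then

$$tw(torso(H[P_j],C_j))<h:=2p+1+(2p+1+d)^2g(k).$$

Let $C$ consist of the named agents and all the $C_j$. It contains every contender. We claim that, for small $X$,

$$top_\sigma(X)=top_\sigma(X\cap C).\tag{2}$$

Both sides consist of contenders. So it suffices to show that every contender $w\in R_\sigma(X\cap C)$ is in $R_\sigma(X)$.

Take a path from $\sigma$ to $w$ avoiding $X\cap C$. Cut it at all named agents and all members of $\bigcup_jT_j$. The cut points include both ends and lie in $C$, so they are outside $X$. Consider a segment from $a$ to $b$ with nonempty interior. Each inner vertex belongs to only one bag. Hence the interior lies in a single $P_j$, and each of $a,b$ is named or in $T_j$.

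Suppose that $X$ met every path in $H[P_j]$ from an out-neighbour of $a$ to an in-neighbour of $b$. A minimal subset of $X\cap P_j$ doing so has at most $k$ members, and so lies in $C_j$. This is impossible, because our segment avoids $X\cap C$. Thus every segment can be rerouted to avoid $X$, which proves (2). In particular, every pivotal buyer is in $C$.

*Step 2: replacing the others.* Replace each component $K$ of $H-C$ by a clique $K'$ that has $k+1$ buyers of each link type occurring in $K$. Join all of $K'$, in both directions, to every neighbour of $K$ in $H$. The contenders of $M$ keep their bids and relative ranks. All other agents bid 0 and rank below them. This defines a symmetric network $M'$ with the same link types.

Let $X$ be small in $M'$. Every link type of $K'$ survives in $K'\setminus X$. So $K$ and $K'\setminus X$ are both strongly connected, and have the same in-neighbours and out-neighbours in $C$. Consequently, $R'_\sigma(X)$ and $R_\sigma(X\cap C)$ agree on $C$, and the former meets $K'$ iff the latter meets $K$.

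If $R_\sigma(X\cap C)$ contains only contenders, the two markets are equal. Otherwise it contains at least $k$ contenders, and the $k$ best of these head both markets. In either case,

$$top'_\sigma(X)=top_\sigma(X\cap C).\tag{3}$$

By (2) and (3), the two networks have the same contenders and pivotal buyers. The relations $F$ and $\prec$ on the core are unchanged. So is $\leadsto$, since a passage through $K$ can be exchanged for one through $K'$, and conversely.

*Step 3: the width.* Each $K$ lies in a single $P_j$. Its neighbours in $H$ form a clique of $torso(H[P_j],C_j)$, so they lie in one bag of a tree decomposition of that torso. Attach a new bag containing them and $K'$. After the replacement, each piece therefore has treewidth below $h+(k+1)4^d$. Apply Lemma 2(2) and add the named agents to all bags. This gives

$$f(k,d)=h+(k+1)4^d+2p+2+d.\qquad∎$$

### Deciding Validity

It remains to handle the bids and the unbounded sums. We use Courcelle's extension of Parikh's theorem.

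**Semilinearity** (Courcelle 1995; Courcelle and Engelfriet 2012, Chapter 7). Given $q$ and an MSO formula $\psi(X_1,\dots,X_m)$, consider the vectors $(|X_1|,\dots,|X_m|)$ of satisfying assignments in finite relational structures of treewidth at most $q$. They form a computable finite union of sets $e_0+\mathbb Ne_1+\dots+\mathbb Ne_s$ with all $e_i\in\mathbb N^m$.

A *skeleton* is a finite relational structure that includes a nonempty set $W$ and the successor relation of a linear order on $W$. The order itself is then MSO-definable. A *valuation* is a nondecreasing map $V:W\to\mathbb Q_{\geq0}$. Totals are defined as before, with $a$ ranging over all elements and $b$ over $W$.

**Lemma 3.** *Given $q$, an MSO sentence $\chi$ and MSO formulas $\psi_1(x,y),\dots,\psi_m(x,y)$, one can compute a finite $E\subseteq\mathbb N^m$ with the following property. The inequality $\sum_lz_l\,tot_{\psi_l}\geq0$ holds for all valuations of all skeletons of treewidth at most $q$ satisfying $\chi$ iff $z\cdot e\geq0$ for all $e\in E$. If it fails, it fails for a positive injective valuation.*

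*Proof.* List $W$ as $w_1\succ\dots\succ w_r$. Put $\delta_j=V(w_j)-V(w_{j+1})$ for $j<r$ and $\delta_r=V(w_r)$. Let

$$X_{l,j}=\{a\mid\psi_l(a,b)\text{ for some }b\succeq w_j\}.$$

Telescoping gives

$$\sum_lz_l\,tot_{\psi_l}=\sum_j\delta_j\sum_lz_l\,|X_{l,j}|.$$

The $\delta_j$ are arbitrary nonnegative rationals, and the sets $X_{l,j}$ do not depend on them. So the inequality holds for all valuations iff every inner sum is nonnegative. If one is negative, set its $\delta_j$ to 1 and take the others positive and sufficiently small.

One MSO formula says that $\chi$ holds and that $(X_1,\dots,X_m)=(X_{1,j},\dots,X_{m,j})$ for some $w_j$. By semilinearity, the cardinality vectors form a computable union of sets $e_0+\mathbb Ne_1+\dots+\mathbb Ne_s$. A linear form is nonnegative on such a set iff it is nonnegative on each of $e_0,\dots,e_s$. Let $E$ collect these vectors. ∎

*Proof of Theorem 1.* Replacing each $\varphi_l$ by $\theta\wedge\varphi_l$, we may assume that $\theta$ is always true. Consider skeletons consisting of agents, names, arcs and an ordered set $W$. Let $\chi$ say that the arcs are those of a symmetric network with link types in $\Lambda$, that $W$ contains the named agents, and that

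$$\text{every market with small }X\text{ is contained in }W\text{ or has at least }k\text{ members in }W.\tag{4}$$

Reachability and smallness are MSO-definable, so $\chi$ is an MSO sentence.

A skeleton satisfying $\chi$, together with a valuation, becomes a network when we rank the agents outside $W$ last and give them sufficiently low bids. By (4), $top_\sigma(X)$ then consists of the $k$ best members of $R_\sigma(X)\cap W$, however the completion is chosen. Thus all contenders lie in $W$, and the core and its relations are MSO-definable in the skeleton. Each $\varphi_l$ translates into an MSO formula $\psi_l$ with the same total.

A violation in such a skeleton therefore gives a counterexample network. Conversely, Theorem 2 turns any counterexample network into one of width at most $f(k,d)$. Taking its contenders as $W$ gives a violating skeleton of that treewidth which satisfies $\chi$.

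Lemma 3 with $q=f(k,d)$ now computes $E$. If the specification is invalid, a positive injective valuation extends to a counterexample with distinct bids. We find one by enumerating networks. ∎

## 4 Reasoning About Buyers' Dominant Strategies

For truthfulness to be dominant, it must be optimal even when other buyers withhold invitations. Their reports form an arbitrary directed network, so Theorem 1 does not apply. We recover decidability through a device common in the design of diffusion auctions.

Let there be one seller $\sigma$. An agent $u$ *dominates* a reachable agent $v$ if every path from $\sigma$ to $v$ contains $u$. The *dominator tree*, also called the critical tree, is the network on the reachable agents with an arc to each buyer from her last proper dominator. Bids and ranks are inherited.

**Definition 6.** A *tree mechanism* is a one-seller definable mechanism run on the dominator tree of the reported network.

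The markets $R_\sigma(\emptyset)$ and $R_\sigma(\{a\})$ are the same in a network and in its dominator tree. Hence IDM and VCG are tree mechanisms. The following model of attacks is that of Chen et al. (2022).

**Definition 7.** In an *attack*, a buyer $i$ creates a finite set $\Phi$ of fake buyers. For each *identity* in $\Phi\cup\{i\}$, she chooses a bid, and arcs to other identities and to her original out-neighbours. The other agents keep their outgoing arcs, bids and relative ranks. Her utility is her true value if some identity wins, minus the payments of all identities.

A mechanism is *Sybil-proof* if no attack on any directed network increases the attacker's utility. It is *dominant-strategy incentive compatible* if this holds for attacks with $\Phi=\emptyset$.

**Theorem 3.** *For tree mechanisms, the following are decidable over all directed networks: Sybil-proofness, dominant-strategy incentive compatibility, individual rationality, and any homogeneous linear inequality between totals on the dominator tree. For fixed formulas, the coefficient vectors satisfying each property form a computable rational polyhedron.*

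The difficulty is that a single deviation can change the parents of unboundedly many buyers in the dominator tree. In the Technical Appendix, we show that both trees, together with the ranking of both sets of contenders, fit into one structure of bounded treewidth.

### Synthesis and Undecidability

**Corollary 1.** *Fix the formulas of a mechanism and leave its payment coefficients unknown. In the setting of Theorem 1 or of Theorem 3, one can decide whether some coefficients make it incentive compatible (in the respective sense), individually rational and deficit-free, and compute them if so. Among these, one can maximise the guaranteed ratio $\rho$ of revenue to a given total, or determine that it is unbounded.*

*Proof.* Each requirement, including "revenue $-\ \rho\cdot tot_\varphi\geq0$", is an inequality between fixed totals whose coefficients are affine in $(z,\rho)$. The two theorems replace it by finitely many rational linear constraints. What remains is a linear program. ∎

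The restrictions in our definitions cannot simply be dropped. The proof of the next theorem is also in the Technical Appendix.

**Theorem 4.** *Incentive compatibility is undecidable, already with one seller, in each of the following cases:*

1. *for definable mechanisms of depth 2 run directly on directed networks;*
2. *ex post, on symmetric networks at depth 1, if $\prec$ may compare all core agents;*
3. *ex post, on symmetric networks at depth 1, if the atom $V(y)=2V(x)$ on contenders is added.*

*In the settings of Theorems 1 and 3, it cannot be decided in elementary time, even at depth 1.*

## 5 Related Work

**Verification of auctions.** Our starting point is the work of Galimullin, Mittelmann, and Perrussel (2026), from which we take the use of names and of linear inequalities over utilities. Their logics describe sellers' incentive payments on a given network, which ours does not model. Verification with Strategy Logic likewise fixes the set of agents (Mittelmann et al. 2025), as do the verifiably truthful mechanisms of Brânzei and Procaccia (2015).

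For auctions without networks, arbitrary numbers of bidders have been treated by an abstraction of the Vickrey auction (Tadjouddine, Guerin, and Vasconcelos 2009) and by computer-aided proofs (Caminati et al. 2015; Barthe et al. 2016). Li, Hao, and Zhao (2020) and Guo et al. (2025) describe truthful diffusion auctions through monotonicity conditions. Those conditions still quantify over all networks, and must be established for each mechanism.

**Separators and logic on graphs.** Important separators, treewidth reduction and semilinearity are existing tools. Lemma 1 is close in spirit to the use of important separators for fault-tolerant reachability by Lokshtanov et al. (2019). The bound of Marx, O'Sullivan, and Razgon (2013) grows with the number of terminals. Theorem 2 handles unboundedly many terminals, the contenders, and also preserves their order.

Separator logic (Bojańczyk 2021; Schirrmacher, Siebertz, and Vigny 2021) has similar deletion predicates. It contains first-order logic on graphs, so its finite validity problem is undecidable. Fact (c) in the appendix extends an observation of Ramalingam and Reps (1994) on inserting one arc. Obtaining undecidability from definable grids is classical (Seese 1991).

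## 6 Conclusion

For definable diffusion auctions, correctness on networks of every size is decidable in two settings: ex post on symmetric networks, and in dominant strategies, including Sybil attacks, for one-seller tree mechanisms. The same procedures find counterexamples and compute all correct coefficients of a payment template.

The depth, and with it the number of units, is fixed in each verification task. The logic has no primitives for comparing distances, comparing sums of bids, or dividing a reward by a number of buyers, and several published mechanisms use these operations. We have not implemented the procedures. Finding fragments of practical complexity, and decidable extensions with some of these operations, remains open.

## Technical Appendix

### Proof of Theorem 3

Consider an attack by $i$ that turns the digraph $G$ into $G^+$. An unreachable attacker changes nothing, and unreachable agents can be discarded. So assume that all vertices of $G$ are reachable, and that all fakes are reachable in $G^+$. Call the vertices of $G$ *real*.

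Let $G'$ be obtained from $G$ by omitting each arc $(i,v)$ for which no identity invites $v$ in $G^+$. Let $D,D',D^+$ be the dominator trees of $G,G',G^+$, and let $A'$ be the vertex set of $D'$. Every vertex counts as its own ancestor and descendant.

**Step 1: comparing the trees.**

*(a) The $D^+$-parent of a fake is an identity, and contracting all identities into $i$ turns $D^+$ into $D'$.*

Only identities invite fakes. So $i$ dominates every fake and reaches it through fakes alone, which gives the first claim. By inserting or contracting fakes, walks from $\sigma$ to a real vertex in $G'$ and in $G^+$ can be converted into each other without changing the set of real vertices visited. Thus reachability and domination among real vertices agree, which gives the second claim.

*(b) The $D$-parent of a real vertex $v\notin A'$ is $i$ or lies outside $A'$.*

Every path to $v$ uses an omitted arc, so $i$ dominates $v$. A parent $u\neq i$ therefore follows $i$ on a simple path to $v$. The part of this path after $u$ lies in $G'$, so $u\in A'$ would imply $v\in A'$.

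*(c) Let $v\in A'$ have $D'$-parent $b$. If $b$ dominates $v$ in $G$, it is also the $D$-parent of $v$. Otherwise, neither $v$ nor $b$ is a $D'$-ancestor of $i$, and the $D$-parent of $v$ is the lowest common ancestor of $v$ and $i$ in $D'$.*

Every dominator of $v$ in $G$ is one in $G'$, which proves the first case. In the second case, take a simple path in $G$ to $v$ avoiding $b$. It consists of a $G'$-path to $i$, an omitted arc, and a $G'$-path $P$ ending at $v$. The first part avoids $v$ and $b$, so neither is an ancestor of $i$.

Every $G$-path to $v$ lies in $G'$ or begins with a $G'$-path to $i$. Hence every common $D'$-ancestor of $v$ and $i$ dominates $v$ in $G$. Conversely, let $u\neq v$ dominate $v$ in $G$. Then $u$ is a proper $D'$-ancestor of $b$, so some $G'$-path reaches $u$ while avoiding $b$. It follows that $u\notin P$, since otherwise a $G'$-path would reach $v$ while avoiding $b$. Any path to $i$ extends to $v$ through the omitted arc and $P$, so it must contain $u$. Thus $u$ is a common ancestor, which proves (c).

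**Step 2: a normal form.** Extend $D^+$ to a tree $T$ by attaching each real $v\notin A'$ to its $D$-parent. By (b), the added vertices form subtrees hanging from $i$. Let $T_0$ be $T$ with the identities contracted into $i$. By (a), it extends $D'$.

Call the path from $\sigma$ to $i$ the *spine*. It is the same in all these trees. For real $v$, let $\pi(v)$ be the lowest spine vertex that is a $T_0$-ancestor of $v$. Let $Y$ be the set of vertices whose parents in $T_0$ and $D$ differ. By (c), every $y\in Y$ has $D$-parent $\pi(y)$, and both $y$ and its $T_0$-parent lie off the spine.

Let $G_*$ be $T_0$ together with the arcs $(i,y)$ for $y\in Y$. Its dominator tree is $D$. Indeed, a buyer outside $Y$ has just one incoming arc. A buyer $y\in Y$ can be reached through $i$ while avoiding its $T_0$-parent, so (c), applied to $G_*$ and $T_0$, gives it the parent $\pi(y)$.

Let $G_*^+$ be $T$ without the arcs from $i$ to real vertices outside $A'$. By (a), it results from an attack by $i$ on $G_*$. Its dominator tree is $D^+$.

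We may therefore replace $(G,G^+)$ by $(G_*,G_*^+)$ without changing either outcome. After deleting $\sigma$ and $i$, the union of the two new digraphs is the forest $H=T-\{\sigma,i\}$.

**Step 3: adding the ranking.** Extend the two rankings to a common one that respects bids, in which $i$ carries her reported bid and a new isolated element $i^\circ$ carries her true bid. Let $W$ consist of $\sigma,i,i^\circ$ and the contenders of $D$ and of $D^+$. List $W\setminus\{\sigma,i,i^\circ\}$ as $w_1\succ\dots\succ w_r$, and fix $j$.

We construct a bounded set meeting every undirected path $Q$ in $H$ from some $w\in\{w_{j+1},\dots,w_r\}$ to some $u\in\{w_1,\dots,w_j\}$. We use Lemma 1 with $d=1$, taking for $U$ the agents ranked at least as high as $w_j$.

First, add to $D^+$ all reversed arcs except those entering $\sigma$. This changes no market. Let $Z^+$ be the set given by Lemma 1. If $w$ is a contender of $D^+$, then $Q$ stays in $D^+$ by (b), and so it meets $Z^+$.

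It remains to treat contenders $w$ of $D$. The *zone* of a spine vertex $a$ is $\pi^{-1}(a)$. Every member other than $a$ has its $D$-parent in the zone, so the zone is a subtree of $D$ rooted at $a$.

Form $\hat D$ from $D$ by adding all reversed arcs except those entering $\sigma$, and the arc $(b,y)$ for each $y\in Y$ with $T_0$-parent $b$. This changes no market either. Indeed, $b$ lies in the zone of $\pi(y)$, so whenever $b$ is reachable in $D$ after some deletions, so is the $D$-parent $\pi(y)$ of $y$. Let $Z$ be the set given by Lemma 1 for $\hat D$.

For a spine vertex $a$, let $L(a)$ be the set of its $D$-children that have a contender of $D$ as a $D$-descendant. Then $|L(a)|\leq2k$. Otherwise, choose a contender in each of $2k+1$ such subtrees, and let $X$ witness that the lowest-ranked of them is a contender. The set $X$ avoids the path to $a$ and meets at most $k$ of the subtrees. So at least $k$ higher-ranked buyers remain in the market, a contradiction.

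Put

$$Z^*=Z^+\cup Z\cup L(i)\cup\bigcup_{z\in Z}L(\pi(z)),\qquad |Z^*|\leq c:=2p+2k(p+1).$$

The path $Q$ first climbs in $T$ and then descends, and either part may be empty. Call a step *bad* if it climbs from a real vertex $y$ to a vertex other than its $D$-parent. In that case $y\in Y$, or the $T$-parent of $y$ is a fake. Either way, $y$ is off the spine and its $D$-parent is $\pi(y)$.

If $Q$ has no bad step, then by (a) it contains no fake. It is then a directed path of $\hat D$, and meets $Z$.

Otherwise, let the first bad step start at $y$, and put $a=\pi(y)$. Up to $y$, the path climbs along edges of $D$. Hence $y\in L(a)$, and $w$ is in the zone of $a$. If $a=i$, then $y\in Z^*$. If $a\neq i$, then $Q$ contains no fake, since it starts outside the subtree of $i$ and avoids $i$. Two cases remain.

- *$Q$ visits $a$.* Replace its part from $y$ to $a$ by the arc $(y,a)$. From $a$ onwards, $Q$ only climbs the spine and descends. The result is a directed path of $\hat D$ using only vertices of $Q$, so $Q$ meets $Z$.
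- *$Q$ avoids $a$.* Then it stays in the zone of $a$, so the $D$-path between $w$ and $u$ also lies in that zone. This path contains $\sigma\in Z$ or is a directed path of $\hat D$. In both cases it contains some $z\in Z$. Since $\pi(z)=a$, we get $y\in Z^*$.

Thus $Z^*$ meets every $Q$. As $H$ is a forest, Lemma 2 shows that $H$ with the edges $w_jw_{j+1}$ has treewidth at most $2c+3$. Restoring $\sigma,i,i^\circ$ gives at most $2c+6$.

**Step 4: the procedure.** Consider skeletons with two arc relations, constants $\sigma,i,i^\circ\in W$, and a set $\Phi$. Let $\chi$ say that the first relation is a network on the elements outside $\Phi\cup\{i^\circ\}$, that the second arises from it through an attack by $i$ with fakes $\Phi$, and that (4) holds in both dominator trees. Domination is MSO-definable, so $\chi$ is an MSO sentence.

As in Theorem 1, every such skeleton with a valuation can be completed to an actual attack by ranking the agents outside $W$ last. Both cores are MSO-definable, where the truthful run reads the bid and rank of $i$ from $i^\circ$. The attacker's loss from attacking is a linear combination of totals, with coefficients affine in those of the mechanism.

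By Steps 2 and 3, every attack is represented, with the same outcomes, by such a skeleton of treewidth at most $2c+6$. Lemma 3 therefore decides Sybil-proofness and computes the polyhedron. Adding $\Phi=\emptyset$ to $\chi$ gives dominant-strategy incentive compatibility. The remaining properties are inequalities between totals of the truthful run alone, and are handled in the same way. ∎

### Proof of Theorem 4

Finite square grids form an MSO-definable class, and it is undecidable whether a given MSO sentence $\chi$ holds in one of side $n\geq2$ (see Courcelle and Engelfriet 2012, Chapter 5). In each case, we give a fixed formula with set parameters that defines every such grid in a suitable network with positive bids.

This suffices. Let $\theta$ say that, for some values of the parameters, the formula defines a square grid of side at least 2 satisfying $\chi$. Consider the mechanism that allocates nothing and, if $\theta$ holds, charges the highest reachable bidder her own bid. If no such grid satisfies $\chi$, the mechanism does nothing and is incentive compatible. Otherwise, the highest bidder in a suitable network gains by bidding 0.

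The vertices of the grid will be $a_1,\dots,a_{n^2}$, listed row by row. The parameters are this set, its odd rows and its odd columns.

**Case 1.** Take two directed paths from $\sigma$ to the highest bidder $t$, with inner vertices $a_1,\dots,a_{n^2}$ and $b_1,\dots,b_{n^2+n}$. For $1\leq j<n^2$, add the arcs

$$a_j\to b_{j+1}\qquad\text{and}\qquad b_{j+n}\to a_{j+1}.$$

Deleting inner vertices from only one path leaves $t$ reachable. Deleting $\{a_r,b_s\}$ cuts off $t$ iff $r\leq s\leq r+n$. Indeed, if $s<r$, the arc $a_{r-1}\to b_r$ bypasses the deletion. If $s>r+n$, the arc $b_{r+n}\to a_{r+1}$ does so. Otherwise, every arc leaving the two initial segments ends at $a_r$ or $b_s$.

All these buyers are therefore pivotal. Let $\Gamma(x)$ be the definable set of buyers $y$ such that $\{x,y\}$ cuts off the highest bidder while neither singleton does. Then $\Gamma(a_r)=\{b_r,\dots,b_{r+n}\}$, and so

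$$|r-r'|=1\iff|\Gamma(a_r)\setminus\Gamma(a_{r'})|=1,\qquad |r-r'|=n\iff|\Gamma(a_r)\cap\Gamma(a_{r'})|=1.$$

The first relation, restricted to equal row parity, gives the horizontal edges. The second gives the vertical edges.

**Case 2.** Take the symmetric path network $\sigma,a_1,\dots,a_{n^2},t$, with $t$ bidding highest. Every $a_r$ is pivotal. Horizontal edges are given by $F$ and equal row parity. Rank the $a_r$ column by column. Vertical edges then join those that are consecutive in this ranking and have equal column parity.

**Case 3.** Use the same path and horizontal edges. Put $V(a_{rn+s})=2^r(n+s-1)$ for $0\leq r<n$ and $1\leq s\leq n$, and let $t$ bid higher still. Bids increase strictly along the path, so all buyers are contenders. Two grid vertices are vertically adjacent iff one bids twice as much as the other.

**Lower bound.** Given an MSO sentence $\chi$ about nonempty finite linear orders, let $\theta$ say that the contending buyers form a nonempty order satisfying $\chi$. Paths with increasing bids realise every such order at depth 1, both directly and through their dominator trees. So the mechanism above is incentive compatible, in either setting, iff $\chi$ is unsatisfiable. This is a polynomial-time reduction from a non-elementary problem (Stockmeyer 1974). ∎
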